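\documentclass[fleqn]{article}
\usepackage{mathtools, amssymb, amsthm, geometry, natbib}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{definition}\newtheorem{example}[proposition]{Example}
\newcommand{\E}{\mathbb{E}}\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cb}{\bar c}\newcommand{\Wb}{\overline{W}}

\title{On the equality of payoffs under sequential commitment in undercutting games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
In an undercutting game, such as the Traveler's Dilemma or Bertrand competition, the lowest claim determines all payoffs and the player who makes it earns a premium. \citet{LM16} observed that optimal commitment to a mixed strategy in the Traveler's Dilemma pays the leader and the follower the same amount. We ask why, and whether this persists when $N$ players commit one after the other. For games with a continuum of claims and common payoff functions, it is shown that all $N$ players receive exactly the same equilibrium payoff, for which a formula is given. The assumptions are that (a) the winner's and the losers' payoffs are continuous, the latter is non-decreasing and the premium vanishes at the smallest claim, (b) equal claims are resolved for the later mover, and (c) the last mover takes his largest best reply. If the winner's payoff is maximal at the largest claim, or the losers' payoff is constant, the common payoff is also the most that any player can get in a coarse correlated equilibrium. Without conventions (b) and (c), approximate equality is proved for finite two-player games with a common increasing winner's payoff, provided the leader earns more than by winning with the smallest claim, and for $N$-firm Bertrand competition on a fine price grid.
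\end{abstract}
\noindent\textbf{Keywords:} Commitment Value, Subgame Perfect, Order of Moves, Traveler's Dilemma, Bertrand Competition, Coarse Correlated Equilibrium\\[0.2cm]
\textbf{JEL Classification:} C72, D43. \textbf{AMS Subject Classification:} 91A65, 91A06, 91A55.

\section{Introduction}\label{intro}
Ever since von Stackelberg's treatment of duopoly, the leader-follower model has been criticized for not saying who leads. The criticism matters because the two roles are usually of unequal worth, even in a symmetric game. When commitments are pure, firms typically prefer to lead if they set quantities and to follow if they set prices, see \citet{Ga85} and \citet{St10b}.

When commitments may be mixed, \citet{St10} determine the payoff that the leader of a bimatrix game can guarantee. \citet{LM16} call it the \emph{commitment value}, examine it as a solution concept, and regard the choice of the leader as an unresolved objection to it. In one of their examples, however, the objection disappears. In the Traveler's Dilemma (TrD) of \citet{Ba94} the commitment value is $98\frac13$, and they point out that the follower receives $98\frac13$ too. They also find that coarse correlation yields payoffs of about the same size. These facts come out of a computation and are left unexplained. They suggest the question of this paper: \emph{is there a class of games in which commitment to mixed strategies makes the order of moves irrelevant, however many players there are?}

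The closest earlier result is due to \citet{XL18}. In a first-price auction with commonly known valuations, they let one bidder commit to a mixed strategy before the others bid. They show that he and his strongest rival gain the same amount relative to the simultaneous auction. With two bidders and equal valuations, this is the equality of payoffs for a Bertrand duopoly. Related numerical evidence for a price grid is reported by \citet{Ar24}. On the side of correlation, \citet[Theorem 5]{FLN16} prove that the lowest revenue in a coarse correlated equilibrium of a first-price auction with $N$ bidders of valuation $1$ is $1-Ne^{1-N}$. In these models the losers' payoff is constant, which excludes the TrD, and at most one player commits. For chains of commitments, \citet{CS06} show that finding the first mover's optimal mixed strategy is NP-hard in general, already with three players. Lastly, our subject should be distinguished from the rent equalization of \citet{FT85}, where preemption makes payoffs equal by driving the winner's premium to zero. Here the premium survives and is shared.

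We study \emph{undercutting games}: if the lowest claim is $t$, the player who makes it receives $W(t)$ and every other player receives $L(t)\le W(t)$. Firstly, we consider bimatrix games of this type with increasing winners' payoffs. We show that at an optimal commitment, with the follower resolving indifference in the leader's favor, each player receives what he would get by winning outright with one and the same claim, up to one step of the grid. This accounts for the observation on the TrD. Equality up to one unit is a general fact, while exact equality can fail once the reward is changed from $2$ to $3$.

Secondly, and this is the main result, we let $N$ players commit in turn on a continuum of claims. Suppose that $W$ and $L$ are continuous, $L$ is non-decreasing, $W=L$ at the smallest claim, and equal claims are resolved for the later mover. We show that there are subgame perfect equilibria in which the last mover always takes his largest best reply, and that in each of them \emph{all $N$ players receive the same payoff} $v_N$ (Proposition \ref{main}). For Bertrand competition, $v_N$ is the fraction $e^{1-N}$ of the monopoly profit. For a continuous TrD with reward $R$ and a sufficiently large maximal claim $M$, it is $M+R-2R\ln N$. An example shows that the condition on the last mover cannot be dropped when $N=3$.

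Thirdly, we compare commitment with coarse correlation. If $L$ is constant or $W$ is maximal at the largest claim, $(v_N,\ldots,v_N)$ is the greatest coarse correlated equilibrium payoff vector of the simultaneous game. Thus independent lotteries, chosen selfishly in any order, do as well as the best coarse correlation device. Finally, for Bertrand competition on a fine grid with ties split equally, we show that \emph{every} subgame perfect equilibrium gives each firm approximately the fraction $e^{1-N}$ of the monopoly profit.

\subsection{Outline}
Section \ref{defs} contains the models and the known results that we use. Section \ref{bim} treats bimatrix games. Section \ref{many} proves the main result and the comparison with coarse correlated equilibria. Section \ref{trd} returns to the TrD, and section \ref{grid} deals with Bertrand competition on a grid.

\section{Definitions}\label{defs}
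In a bimatrix game, $\alpha(x,j)$ and $\beta(x,j)$ denote the payoffs of players I and II when I uses the mixed strategy $x$ and II the pure strategy $j$. In the associated leadership game, I (the leader) announces $x$ and II (the follower) replies knowing $x$ but not its realization.
\begin{definition}\label{dbim}
An undercutting bimatrix game has pure strategies (claims) $1,\ldots,n$ for both players, $n\ge2$, and payoffs
\[\big(\alpha(i,j),\beta(i,j)\big)=\begin{cases}(w_i,l'_i),& i<j,\\ (m_i,m'_i),& i=j,\\ (l_j,w'_j),& i>j,\end{cases}\]
where $l_k\le m_k\le w_k$ and $l'_k\le m'_k\le w'_k$ for all $k$, and $w,w'$ are strictly increasing.
\end{definition}
The TrD with maximal claim $M$ and reward $R$ is such a game, with claims labeled $2,\ldots,M$ and with $w_k=w'_k=k+R$, $m_k=m'_k=k$, $l_k=l'_k=k-R$.

For $N$ players we take the claims from $[0,1]$. Any compact interval would do.
\begin{definition}\label{dadm}
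A pair $(W,L)$ of real functions on $[0,1]$ is admissible if $L$ is continuous and non-decreasing, $W$ is left-continuous and upper semicontinuous, $W\ge L$, and $W(0)=L(0)$.

In the commitment game $\Gamma_N(W,L)$, players $1,\ldots,N$ announce in this order probability distributions on $[0,1]$, each knowing the earlier announcements. The claims are then drawn independently. If $\xi$ is the lowest claim, the latest mover among those who claim $\xi$ receives $W(\xi)$ and every other player receives $L(\xi)$.
\end{definition}
A strategy assigns an announcement to each list of earlier announcements. The rule for equal claims reflects that a later mover could undercut an atom by an arbitrarily small amount. We allow $W$ to jump downwards in order to cover subgames. Indeed, for a random claim $\eta$ put
\begin{equation}\label{res}
L_\eta(t):=\E L(\eta\wedge t),\qquad W_\eta(t):=\E[L(\eta);\eta<t]+\Pb(\eta\ge t)W(t),
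\end{equation}
where $\wedge$ denotes the minimum. Since $W_\eta(t)=L_\eta(t)+\Pb(\eta\ge t)(W(t)-L(t))$, the pair $(W_\eta,L_\eta)$ is again admissible. If player 1 announces the law of $\eta$, the remaining players face the game $\Gamma_{N-1}(W_\eta,L_\eta)$. Note also that $W_\eta\le W$.

If $\eta$ is the lowest claim of the first $N-1$ players, the last player maximizes $W_\eta$. His pure best replies therefore form a non-empty compact set.
\begin{definition}
A subgame perfect equilibrium of $\Gamma_N(W,L)$ is accommodating if, after every history, player $N$ chooses his largest pure best reply.
\end{definition}
The payoff of every other player is non-decreasing in the claim of player $N$. So this is the usual convention that an indifferent follower favors the leader, and here all the leaders agree on what he should do. No restriction is placed on how players $1,\ldots,N-1$ resolve their indifferences.

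A \emph{coarse correlated equilibrium} of a simultaneous move game \citep{MV78} is a distribution over pure profiles such that no player gains by replacing his component with a fixed pure strategy.

\subsection{Existing results: equilibria of commitment games}\label{exist}
By \citet{St10}, the leader's subgame perfect equilibrium payoffs in the leadership game of a bimatrix game form an interval $[\alpha^L,\alpha^H]$. The commitment value $\alpha^L$ is the supremum over $x$ of his payoff against the least favorable best reply to $x$, and
\[\alpha^H=\max\{\alpha(x,j): j\text{ is a best reply to }x\}.\]
We call $(x,j)$ an \emph{optimal pair} if it attains this maximum, and we then write $\beta^F=\beta(x,j)$. For the TrD with $M=100$ and $R=2$, \citet{LM16} find the optimal pair in which $x$ is uniform on $\{97,99,100\}$ and $j=99$, with $\alpha^L=\alpha^H=\beta^F=98\frac13$.

In section \ref{grid} we also refer to the fact that a game of perfect information with finitely many stages, fixed compact metric action sets and continuous payoffs has a subgame perfect equilibrium in pure strategies \citep{Ha85}. This does not cover $\Gamma_N(W,L)$, whose payoffs are discontinuous.

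\subsection{Motivation: the position of a player in the order of moves}
The positions in $\Gamma_N(W,L)$ look very different. The first player selects the game that all the others will play. The last player sees every announcement and wins every tie, so that with pure commitments he could always win. A player in the middle has neither advantage in full. It is therefore not clear that any two of them should earn the same. Moreover, a leader with one follower can steer him to a single claim, whereas a leader with several followers must rely on the equilibrium of another commitment game. We will see that he can protect himself by tying his own payoff to the \emph{sum} of their payoffs.

\section{Leader and follower payoffs in undercutting bimatrix games}\label{bim}
Moving probability to or from the bottom of the leader's support changes the follower's payoffs from all higher claims by one increasing affine map. The next lemma exploits this.
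\begin{lemma}\label{shift}
Let $(x,j)$ be an optimal pair of an undercutting bimatrix game, and let $r$ be the smallest element of $\operatorname{supp}(x)\cup\{j\}$.
\begin{enumerate}
\item[(a)] If $k\le r$ and $w'_k<\beta^F$, then $w_k\le\alpha^H$.
\item[(b)] $\alpha^H\le w_r$. If equality holds and $w'_r<\beta^F$, then there is an optimal pair with a larger $r$ at which the follower receives at least $\beta^F$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Against a strategy supported on $\{k,\ldots,n\}$, a claim $s\le k$ yields at most $w'_k$. Hence $j>k$. Let $x^\epsilon$ play $k$ with probability $\epsilon$ and $x$ otherwise. For $s>k$ we have $\beta(x^\epsilon,s)=\epsilon l'_k+(1-\epsilon)\beta(x,s)$. So $j$ is still best among these claims, and for small $\epsilon>0$ it yields more than $w'_k$. Thus $j$ is a best reply to $x^\epsilon$, and $\epsilon w_k+(1-\epsilon)\alpha^H=\alpha(x^\epsilon,j)\le\alpha^H$.

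(b) If $j=r$ or $x_r=1$, the lowest claim is surely $r$. Then $\alpha^H\le w_r$ and $\beta^F\le w'_r$, and there is nothing more to prove. Otherwise $j>r$ and $p:=x_r\in(0,1)$. Let $x'$ be $x$ conditioned on the claims above $r$. From
\[pl'_r+(1-p)\beta(x',j)=\beta^F\ge\beta(x,r)=pm'_r+(1-p)w'_r\]
we get $\beta(x',j)\ge w'_r\ge l'_r$, and hence also $\beta(x',j)\ge\beta^F$. Against $x'$, the claims $s\le r$ yield $w'_s\le w'_r$, while the claims $s>r$ are ranked as they are against $x$. So $j$ is a best reply to $x'$ and $\alpha(x',j)\le\alpha^H$. Since $\alpha^H=pw_r+(1-p)\alpha(x',j)$, it follows that $\alpha^H\le w_r$, and that $(x',j)$ is optimal in case of equality.
\end{proof}

\begin{proposition}\label{two}
At every optimal pair of an undercutting bimatrix game,
\begin{equation}\label{cross}(w_k-\alpha^H)(w'_k-\beta^F)\ge0\qquad\text{for all }k.\end{equation}
In particular, if $w=w'$ and $\alpha^H>w_1$, then $|\alpha^H-\beta^F|\le\max_k(w_{k+1}-w_k)$. If $l'_1<m'_1$ and $m'_{k+1}<w'_k$ for all $k<n$, then $\alpha^L=\alpha^H$, and these conclusions apply to the payoffs of every subgame perfect equilibrium of the leadership game.
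\end{proposition}
\begin{proof}
If $w_k<\alpha^H$, then $k<r$ by Lemma \ref{shift}(b). The follower can then obtain $w'_k$ by claiming $k$, so $w'_k\le\beta^F$. Next, let $w_k>\alpha^H$ and suppose that $w'_k<\beta^F$ at some optimal pair. Among such pairs take one with the largest $r$. Part (a) gives $r<k$, so $w'_r<\beta^F$. Part (a) applied to $r$, together with (b), gives $w_r=\alpha^H$. Now (b) contradicts the choice of the pair. This proves \eqref{cross}. If $w=w'$ and $\alpha^H>w_1$, both payoffs therefore lie in $[w_1,w_n]$ and no $w_k$ lies strictly between them.

Under the last hypothesis, $n$ is never a best reply. Indeed, let $t$ be the largest claim in the support of $x$. If $t\ge2$ the claim $t-1$ is strictly better than $n$, and if $t=1$ the claim $1$ is. Also, each $j<n$ is the unique best reply to the claim $j+1$. So, given an optimal pair $(x,j)$, the leader makes $j$ the unique best reply by moving an arbitrarily small fraction of $x$ to $j+1$. Hence $\alpha^L=\alpha^H$, and every pure reply used in an equilibrium forms an optimal pair with the leader's strategy.
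\end{proof}
Relation \eqref{cross} may be viewed as a counterpart, for arbitrary losers' payoffs, of the equal gains found by \citet{XL18}. In a finite game one cannot ask for exact equality.

\begin{example}\label{r3}
Take the TrD with $M=100$ and $R=3$, and let $x=\frac1{49}(10,3,9,0,9,18)$ on the claims $95,\ldots,100$. The best replies to $x$ are $95,\ldots,99$, and
\[\alpha(x,99)=97\tfrac{43}{49},\qquad \beta(x,99)=97\tfrac{19}{49}.\]
This pair is optimal. To see it, let $j\ge6$ and let $y=\frac1{49}(2,15,7,25)$ on $j-4,\ldots,j-1$. The quantity $\alpha(i,j)+\beta(i,j)-\beta(i,y)$ equals $i+3$ for $i\le j-5$, equals $j-\frac{78}{49}$ for $i=j-1$, and equals $j-\frac{55}{49}$ for all other $i$. Hence the leader gets at most $j-\frac{55}{49}$ whenever $j$ is a best reply. The claim $100$ is never a best reply, and a reply $j\le5$ gives the leader at most $7$.
\end{example}

\section{Equilibrium payoffs in $N$-player commitment games}\label{many}
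Fix an admissible pair $(W,L)$. We first define the number that will turn out to be the common payoff. Let $\cb=\max W$, let $T$ be the largest maximizer of $W$, and let $\Wb(t)=\max_{s\le t}W(s)$. The function $\Wb$ is continuous, from the left because $W$ is, and from the right by upper semicontinuity. For each \emph{level} $c\in[W(0),\cb]$ we may therefore write
\[\{t\le T:\Wb(t)=c\}=[\sigma(c),\tau(c)].\]
The function $\tau$ is increasing and right-continuous, and $\tau(\cb)=T$. Also $W(\sigma(c))=W(\tau(c))=c$. For $\tau(c)$ with $c<\cb$, this holds because $W$ is upper semicontinuous and exceeds $c$ at points arbitrarily close to $\tau(c)$. The premium at level $c$ is
\[g(c):=c-L(\tau(c))\ge0.\]
Since $L\circ\tau$ is non-decreasing and right-continuous, $g$ is right-continuous and lower semicontinuous, and
\begin{equation}\label{lip}g(z)\le g(c)+z-c\qquad\text{for }z\ge c.\end{equation}
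As $g(W(0))=0$, the function $g$ has a largest zero $c_0$. If $c_0=\cb$ we call the pair \emph{trivial} and put $G(\cb)=1$. A trivial pair has $T=1$, because $T<1$ implies $L(T)\le W(1)<\cb$. If $c_0<\cb$, then $g$ is bounded away from zero on compact subsets of $(c_0,\cb]$, and on this interval we put
\[G(c):=\exp\int_c^{\cb}\frac{dz}{g(z)}.\]
By \eqref{lip}, $G(c)\ge(\cb-c_0)/(c-c_0)$, so $G$ is not integrable near $c_0$. This justifies the following definition.
\begin{definition}\label{dv}
For $N\ge1$, the number $v_N=v_N(W,L)$ is $\cb$ if the pair is trivial, and otherwise it is the unique solution in $(c_0,\cb]$ of
\begin{equation}\label{value}\int_{v_N}^{\cb}G(c)\,dc=(N-1)\,g(\cb).\end{equation}
\end{definition}
Note that $v_1=\cb$, and that \eqref{value} holds for trivial pairs as well.

\subsection{An upper bound for the first mover}
The payoffs add up to $W(\xi)+(N-1)L(\xi)$. We first record what the optimality of the last player's choice implies for the lowest claim $\xi$.
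\begin{lemma}\label{last}
Let $\eta$ and $s$ be independent random claims such that $s$ almost surely maximizes $W_\eta$. Then $\xi=\eta\wedge s$ satisfies $\xi\le T$ almost surely and $\max W_\xi\le\max W_\eta$.
\end{lemma}
\begin{proof}
Since $W_\xi$ is affine in the law of $\xi$, we may take $s$ to be constant. For $t\le s$ we have $W_\xi(t)=W_\eta(t)$, and for $t>s$ we have $W_\xi(t)=L_\eta(s)\le W_\eta(s)$. Now let $s>T$. On the event $\eta<T$, the claims $s$ and $T$ both yield $L(\eta)$. On the event $\eta\ge T$, the claim $T$ yields $\cb$ and the claim $s$ at most $W(s)<\cb$. As $s$ is optimal, $\eta<T$ almost surely.
\end{proof}

The next lemma bounds what is left for one player when each of the others receives $u$. Its equality case is what forces the payoffs to coincide.
\begin{lemma}\label{upper}
Let $N\ge2$, let $\xi$ be a random claim with $L(\xi)\le L(T)$ almost surely, and let $u\ge\max W_\xi$. Then
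\begin{equation}\label{bound}\E\big[W(\xi)+(N-1)L(\xi)\big]-(N-1)u\le v_N,\end{equation}
and equality implies $u=v_N$.
\end{lemma}
\begin{proof}
Write $v=v_N$. We construct a measure $\nu$ on $[v,\cb]$, of total mass $N-1$ and with $v$ in its support, such that
\begin{equation}\label{dual}\int_{[v,c]}\big(z-L(\tau(c))\big)\,\nu(dz)=c-v\qquad\text{for all }c\in[v,\cb].\end{equation}
For a trivial pair, a point mass at $\cb$ will do. Otherwise $v<\cb$, and we put
\[D(c)=\frac1{G(c)}\int_v^cG(z)\,dz,\qquad Y(c)=\frac{D(c)}{g(c)}.\]
Then $D$ is absolutely continuous, $D(v)=0$, and $D'=1+Y$ almost everywhere. The function $Y$ is right-continuous and positive on $(v,\cb]$, with $Y(v)=0$ and, by \eqref{value}, $Y(\cb)=N-1$. It is also non-decreasing: for $v<a<b\le\cb$, the inequality $D'/D\ge1/g$ and \eqref{lip} give
\[\ln\frac{D(b)}{D(a)}\ge\int_a^b\frac{dz}{g(a)+z-a}=\ln\frac{g(a)+b-a}{g(a)}\ge\ln\frac{g(b)}{g(a)}.\]
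Let $\nu$ have distribution function $Y$. Since $z-L(\tau(c))=g(c)-(c-z)$, the left side of \eqref{dual} is $g(c)Y(c)-\int_v^cY=D(c)-\int_v^c(D'-1)=c-v$, as required.

For a claim $t$ with $L(t)\le L(T)$, put
\[K(t)=W(t)-\int_{\{z:\,\sigma(z)\le t\}}\big(z-L(t)\big)\,\nu(dz),\]
and let $c=\Wb(t)$. Then $\sigma(z)\le t$ if and only if $z\le c$. Moreover $W(t)\le c$ and $L(t)\le L(\tau(c))$. Hence $K(t)=W(t)<v$ if $c<v$, and $K(t)\le v$ by \eqref{dual} if $c\ge v$.

By \eqref{res}, $W_\xi(\sigma(z))=\E L(\xi)+\E[z-L(\xi);\xi\ge\sigma(z)]$. Integrating with respect to $\nu$, we obtain
\[\E\big[W(\xi)+(N-1)L(\xi)\big]-\int W_\xi(\sigma(z))\,\nu(dz)=\E K(\xi)\le v.\]
The integral is at most $(N-1)u$, which proves \eqref{bound}.

Suppose that equality holds. Then $K(\xi)=v$ almost surely, so $\xi\ge\sigma(v)$ almost surely and $u\ge W_\xi(\sigma(v))=v$. Also $u=W_\xi(\sigma(z))\le W(\sigma(z))=z$ for $\nu$-almost every $z$. Since $v$ is in the support of $\nu$, this gives $u\le v$.
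\end{proof}

\subsection{A commitment optimal strategy}
Let $N\ge2$, $v=v_N$ and $\theta=1/(N-1)$. Let $Z$ be a random level in $[v,\cb]$ with
\[\Pb(Z\ge c)=Q(c):=\begin{cases}1,& c\le v,\\ \big(G(c)/G(v)\big)^\theta,& v\le c\le\cb,\end{cases}\]
and denote by $x^*_N=x^*_N(W,L)$ the law of the claim $\tau(Z)$. For $N\ge3$, this strategy bounds the leader's payoff from below by an increasing affine function of the followers' total payoff, whatever they do. The same principle underlies the robustness of linear contracts in \citet{Ca15}.

\begin{lemma}\label{lower}
Let $\eta=\tau(Z)$, and let $\phi(t)$ be the expected payoff of player 1 when he uses $x^*_N$ and the lowest claim of the other players is $t$.
\begin{enumerate}
\item[(a)] $T$ is the largest maximizer of $W_\eta$, and $v_{N-1}(W_\eta,L_\eta)=v$.
\item[(b)] If $N=2$, then $\phi(T)=v$.
\item[(c)] If $N\ge3$, then $x^*_{N-1}(W_\eta,L_\eta)=x^*_N(W,L)$ and
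\begin{equation}\label{align}(N-2)\,\phi(t)\ge W_\eta(t)+(N-2)L_\eta(t)-v\qquad\text{for all }t.\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Put $S(c)=\int_v^cQ$ for $c\ge v$ and $S(c)=0$ for $c<v$. On $[v,\cb)$ the level $Z$ has density $\theta Q/g$. Hence
\[\E[g(Z);Z<c]=\theta S(c),\qquad \E(Z\wedge c)=c\wedge v+S(c).\]
Let $t\le T$ and $c=\Wb(t)$. Then $\eta<t$ if and only if $Z<c$. Since $W(\eta)=Z$ and $L(\eta)=Z-g(Z)$, we get
\begin{equation}\label{phi}\phi(t)=L_\eta(t)+\theta S(c),\qquad W_\eta(t)=\omega(c)-Q(c)\big(c-W(t)\big),\end{equation}
where $\omega(c):=c\wedge v+(1-\theta)S(c)$ is non-decreasing. Thus the running maximum of $W_\eta$ on $[0,T]$ is $\omega\circ\Wb$, and $W_\eta(T)=\omega(\cb)$. If there are claims $t>T$, the pair is not trivial, and for such $t$
\begin{equation}\label{beyond}W_\eta(t)=L_\eta(t)=L_\eta(T)=\omega(\cb)-Q(\cb)g(\cb)<W_\eta(T).\end{equation}
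So $T$ is the largest maximizer of $W_\eta$.

Let $N=2$, so that $\theta=1$. Then $v_1(W_\eta,L_\eta)=\omega(\cb)=v$. By \eqref{value}, $S(\cb)=g(\cb)/G(v)=Q(\cb)g(\cb)$. Hence $\phi(T)=\omega(\cb)-Q(\cb)g(\cb)+S(\cb)=v$.

Let $N\ge3$. For $t\le T$, \eqref{phi} and $(N-2)\theta=1-\theta$ give
\[(N-2)\big(\phi(t)-L_\eta(t)\big)=(1-\theta)S(c)\ge\omega(c)-v\ge W_\eta(t)-v,\]
which is \eqref{align}. It extends to $t>T$ by \eqref{beyond}, because $\phi$ is non-decreasing.

It remains to compute the value and the strategy of the pair $(W_\eta,L_\eta)$, whose objects we mark with the subscript $\eta$. If $(W,L)$ is trivial, then $\eta=1$ and the two pairs coincide, so the assertions are clear. Otherwise $\omega$ is continuous and strictly increasing, $\omega(v)=v$, and $\omega'=(1-\theta)Q$ on $(v,\cb)$. Therefore $\tau_\eta(\omega(c))=\tau(c)$ and $g_\eta(\omega(c))=Q(c)g(c)$. In particular $g_\eta$ is positive on $[v,\omega(\cb)]$. A change of variables gives $G_\eta(\omega(c))=G(c)^{1-\theta}$ for $c\ge v$, and so
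\[\int_v^{\omega(\cb)}G_\eta=\frac{1-\theta}{G(v)^\theta}\int_v^{\cb}G=(N-2)\,Q(\cb)g(\cb)=(N-2)\,g_\eta(\omega(\cb)).\]
By Definition \ref{dv}, $v_{N-1}(W_\eta,L_\eta)=v$. Finally, $Q_\eta(\omega(c))=(G(c)/G(v))^{(1-\theta)/(N-2)}=Q(c)$ for $c\ge v$. Together with $\tau_\eta\circ\omega=\tau$, this shows that the two strategies agree.
\end{proof}

\subsection{Equality of payoffs}
Combining the three lemmas, we obtain the main result.
\begin{proposition}\label{main}
Let $(W,L)$ be admissible and $N\ge1$. Then $\Gamma_N(W,L)$ has an accommodating equilibrium, and in every accommodating equilibrium each of the $N$ players receives $v_N$. For $N\ge2$, there is one in which players $1,\ldots,N-1$ all announce $x^*_N$ and player $N$ claims $T$.
\end{proposition}
\begin{proof}
We use induction on $N$, for all admissible pairs at once. For $N=1$ the player claims $T$ and receives $\cb=v_1$. Let $N\ge2$. For each announcement of player 1, fix an arbitrary accommodating equilibrium of the subgame that follows. By the induction hypothesis this is possible, and in each subgame players $2,\ldots,N$ receive a common payoff $u$, which depends on the announcement.

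In particular, $u$ is the payoff of player $N$. By Lemma \ref{last}, the lowest of all $N$ claims satisfies $\xi\le T$ and $\max W_\xi\le u$. The payoff of player 1 is the total payoff minus $(N-1)u$, which is the left side of \eqref{bound}. By Lemma \ref{upper} it is at most $v_N$, and if it equals $v_N$ then $u=v_N$.

Suppose now that player 1 announces $x^*_N$, with claim $\eta$. By Lemma \ref{lower}(a), $u=v_N$. If $N=2$, the follower claims $T$ and player 1 receives $v_N$ by Lemma \ref{lower}(b). If $N\ge3$, let $\zeta$ be the lowest claim of the followers. Their total payoff is $\E[W_\eta(\zeta)+(N-2)L_\eta(\zeta)]=(N-1)v_N$, so \eqref{align} gives $\E\phi(\zeta)\ge v_N$.

Thus $x^*_N$ is an optimal announcement, and an accommodating equilibrium exists. Every optimal announcement yields $v_N$ to player 1, and hence $u=v_N$ to all the others. Since the continuation equilibria were arbitrary, this covers every accommodating equilibrium. The last assertion follows by induction from Lemma \ref{lower}(a) and (c).
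\end{proof}

\emph{Note}: If $N=2$ and $T$ is the only maximizer of $W$, every subgame perfect equilibrium has payoffs $(v_2,v_2)$. Indeed, by claiming $T$ with probability $\epsilon$ and using $x^*_2$ otherwise, the leader makes $T$ the unique best reply and obtains $(1-\epsilon)v_2+\epsilon L(T)$. So he receives at least $v_2$ in any equilibrium, and Lemmas \ref{last} and \ref{upper} give the rest.

\begin{example}\label{bert}
In Bertrand competition, the claim is the markup over cost, $W\ge0$ is a continuous, non-zero profit function with $W(0)=0$, and $L=0$. Then $g(c)=c$ and $G(c)=\cb/c$, so that $v_N=e^{1-N}\cb$, whatever the shape of demand.
\end{example}
Some condition at the smallest claim is needed. If $W=1$ and $L=0$ everywhere, the last player secures $1$ by claiming $0$, and the others receive nothing.

\subsection{Commitment and coarse correlation}
Consider now the symmetric game in which the $N$ claims are made simultaneously and the winner is drawn uniformly among those with the lowest claim. For $L=0$, the bound below is essentially that of \citet[Theorem 5]{FLN16}. The idea of recommending one random claim to all players, and that of bounding deviations through the law of the winning claim, are also taken from there.
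\begin{proposition}\label{cce}
Let $N\ge2$ and let $(W,L)$ be admissible with $L(T)=L(1)$, which holds if $L$ is constant or $W(1)=\max W$. Then $(v_N,\ldots,v_N)$ is a coarse correlated equilibrium payoff of the simultaneous game, and no player receives more than $v_N$ in any coarse correlated equilibrium.
\end{proposition}
\begin{proof}
Let $\xi$ be distributed as the lowest claim in an accommodating equilibrium of $\Gamma_N(W,L)$, and let all players claim $\xi$. The total payoff is $Nv_N$ and it is shared equally. A player who claims $t$ instead receives at most $W_\xi(t)$, which is at most $v_N$ by Lemma \ref{last}.

Conversely, let $\xi$ be the lowest claim in a coarse correlated equilibrium. A player who deviates to $s$ receives $W(s)$ if $\xi>s$. If $\xi\le s$, the lowest claim does not decrease, and he receives at least $L(\xi)$. Letting $s\uparrow t$, we see that his equilibrium payoff is at least $W_\xi(t)$ for all $t>0$. This also holds for $t=0$, since $W_\xi(0)=L(0)$ is the least possible payoff. So every player receives at least $u=\max W_\xi$. The payoff of any one player is then at most the left side of \eqref{bound}.
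\end{proof}

\section{Traveler's dilemma}\label{trd}
In the continuous TrD, the claims lie in $[0,M]$ and the reward and penalty are $R>0$, capped by the claim itself:
\[W(t)=t+t\wedge R,\qquad L(t)=t-t\wedge R.\]
This pair is admissible. Assume $M\ge R(1+2\ln N)$. Then $\cb=M+R$ and $g(c)=c\wedge2R$, so $G(c)=e^{(\cb-c)/2R}$ for $c\ge2R$, and \eqref{value} gives
\begin{equation}\label{vtrd}v_N=M+R-2R\ln N.\end{equation}
Under $x^*_N$, a traveler adds to $M-2R\ln N$ an exponential amount with mean $2R(N-1)$ and truncates the result at $M$. The last traveler claims $M$ and wins with probability exactly $1/N$.

This game shows that Proposition \ref{main} fails for equilibria that are not accommodating.
\begin{example}\label{threat}
Let $N=3$, $R=1$, $M=10$ and $t_0=10-2\ln2$, so that $v_2=t_0+1$. Let player 1 announce the \emph{two-player} strategy $x^*_2$, with claim $\eta\ge t_0$. By \eqref{phi}, $W_\eta=W$ on $[0,t_0]$ and $W_\eta=v_2$ on $[t_0,M]$. Let players 2 and 3 then claim $M$. The payoffs are $(v_2,\,v_2-1,\,v_2)$.

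If player 2 announces anything else, let player 3 choose his \emph{smallest} best reply. This is at most $t_0$, because $t_0$ maximizes $W_\eta$ and is therefore at least as good as any larger claim. Player 2 is then in the position of the leader of the two-player TrD on $[0,t_0]$. By Lemmas \ref{last} and \ref{upper} and by \eqref{vtrd}, he receives at most $t_0+1-2\ln2<v_2-1$. After any other announcement of player 1, let an accommodating equilibrium follow, which gives him at most $v_3<v_2$. This is a subgame perfect equilibrium with unequal payoffs.
\end{example}

We now return to the finite game of section \ref{defs}, for a general reward.
\begin{proposition}\label{fintrd}
In the TrD with claims $2,\ldots,M$, reward $R\ge2$ and $M\ge2R+5$, every subgame perfect equilibrium of the leadership game gives the leader $\alpha^L$ and the follower a payoff within $1$ of $\alpha^L$. Moreover,
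\[V-3<\alpha^L\le V+1,\qquad\text{where }V=M-(2\ln2-1)R.\]
\end{proposition}
\begin{proof}
By Proposition \ref{two}, $\alpha^L=\alpha^H$, and by its proof $M$ is never a best reply. Let $q=1/(2R+1)$ and let $d$ be the least integer with $(1-q)^d\le\frac12$. From $1/\ln(1+y)\le1/y+\frac12$ for $y>0$ we get $d<(2R+\frac12)\ln2+1<M-3$.

Let the leader run through the claims $M-1-d,\ldots,M-2$ in increasing order, stop at each with conditional probability $q$, and claim $M$ if he has not stopped. For $M-1-d\le k\le M-1$, conditionally on the leader's claim being at least $k$, the reply $M-1$ yields $k+R$. This follows by downward induction from $q(k-R)+(1-q)(k+1+R)=k+R$. On the same event the reply $k$ yields at most $k+R$, and off it the two replies yield the same. Claims below $M-1-d$ yield less than $M-1-d+R$. So $M-1$ is a best reply, with payoff $M-1-d+R$. There are no ties and the leader wins with probability at least $\frac12$, so he earns at least as much as the follower. Therefore
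\[\alpha^H\ge M-1-d+R>\max\{V-3,\;2+R\}.\]
Proposition \ref{two} now gives $|\alpha^H-\beta^F|\le1$ and $\beta^F\ge2+R$ at every optimal pair.

For the upper bound, take the admissible pair $W(t)=t+(t+R)\wedge R$, $L(t)=t-(t+R)\wedge R$ on $[-R,M]$. It is a translate of a continuous TrD, with $v_2=V$ and with $W(t)=t+R$, $L(t)=t-R$ for $t\ge0$. Let $\xi$ be the lowest claim at an optimal pair. For $t\le2$ we have $W_\xi(t)\le2+R\le\beta^F$. For $k<t\le k+1$ with an integer $k\ge2$, the reply $k$ yields at least
\[\E[\xi-R;\xi\le k]+\Pb(\xi>k)(k+R)\ge W_\xi(t)-1.\]
So Lemma \ref{upper} applies with $u=\beta^F+1$, and $\alpha^H=2\,\E\xi-\beta^F\le V+1$.
\end{proof}

\section{Bertrand competition on a finite grid}\label{grid}
One might suspect that the equality in Proposition \ref{main} is produced by the rule for equal claims or by the selection of equilibria. For Bertrand competition we show that it is not. Let the prices be indexed by $k=0,\ldots,n$, with market profits $\pi_k\ge0$ such that
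\begin{equation}\label{mesh}\pi_0=0,\qquad\max_k\pi_k=1,\qquad\pi_k\le\pi_{k-1}+\delta\quad(1\le k\le n).\end{equation}
If the lowest price is $k$, the firms that post it share $\pi_k$ equally and the others receive $0$. This is a finite symmetric game. The $N$ firms announce mixed strategies in turn, and subgame perfect equilibria exist by the result quoted in section \ref{exist}.

\begin{proposition}\label{finbert}
For every $N$ and $\epsilon>0$ there is $\delta>0$ such that, whenever \eqref{mesh} holds, the payoff of every firm in every subgame perfect equilibrium is within $\epsilon$ of $e^{1-N}$.
\end{proposition}
\begin{proof}
Consider a subgame in which $r$ firms have yet to move. Let $\eta$ be the lowest price of the earlier firms, with $\eta=\infty$ if there are none. Put
\[w_k=\pi_k\Pb(\eta>k),\qquad b_k=\max_{t\le k}w_t,\qquad b=b_n\le1,\qquad w_{-1}=b_{-1}=0.\]
If the lowest price of the $r$ firms is $k$, their total expected profit is at most
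\begin{equation}\label{tot}\pi_k\Pb(\eta\ge k)\le w_{k-1}+\delta,\end{equation}
and if only one of them posts $k$, it earns at least $w_k$. We prove by induction on $r$ that in every subgame perfect equilibrium each of the $r$ firms earns $e^{1-r}b+o(1)$. Here $o(1)$ tends to $0$ with $\delta$, uniformly over profits, subgames and equilibria. The case $r=N$ is the proposition. The assertion is clear if $r=1$ or $b=0$, so let $r\ge2$ and $b>0$. Let $u_1$ and $u$ be the payoffs of the first and the last of the $r$ firms.

\emph{Upper bound.} Let $\xi$ be the lowest price of the $r$ firms. The last firm earns at least $w_k\Pb(\xi>k)$ by posting $k$. For $0<c\le b$, let $k$ be the first index with $w_k\ge c$. Then $\Pb(w_{\xi-1}\ge c)\le\Pb(\xi>k)\le u/c$. Put $y=\min\{1,u/b\}$, so that $|u-by|\le\delta$ by \eqref{tot}. Again by \eqref{tot}, the total profit is at most
\[\delta+\int_0^b\min\{1,u/c\}\,dc=\delta+b(y-y\ln y),\]
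with $0\ln0=0$. By the induction hypothesis, each firm after the first earns $u+o(1)$. Hence
\begin{equation}\label{f}u_1\le bf(y)+o(1),\qquad f(y):=-y\ln y-(r-2)y\le e^{1-r}-\tfrac12\big(y-e^{1-r}\big)^2.\end{equation}
The last inequality holds because $f(e^{1-r})=e^{1-r}$, $f'(e^{1-r})=0$ and $f''\le-1$ on $(0,1]$.

\emph{Lower bound.} Fix $\theta\in(0,1)$ and put $a=be^{-1/\theta}$. Let $Q(c)=1$ for $c\le a$ and $Q(c)=(a/c)^\theta$ for $a\le c\le b$, and let $\omega(c)=cQ(c)$. The function $\omega$ is increasing and $1$-Lipschitz, with $\omega(b)=b/e$. Let the first firm draw $Z\in[a,b]$ with $\Pb(Z\ge c)=Q(c)$, and post the least $k$ with $w_k>Z$, or $n$ if there is none. For $k<n$, its price exceeds $k$ if and only if $Z\ge b_k$. In the ensuing subgame, $w_k$ is therefore replaced by $w_kQ(b_k)$ for $k<n$ and by $0$ for $k=n$. The maximum of these numbers is $\omega(b_{n-1})=b/e+o(1)$, since $w_n\le w_{n-1}+\delta$. By the induction hypothesis, the followers earn $(r-1)e^{1-r}b+o(1)$ in total.

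If the followers' lowest price is $k$, their total is at most $\omega(b_{k-1})+\delta$, by \eqref{tot} in their subgame. The first firm then earns at least
\[\E[Z;Z<b_{k-1}]\ge\frac{\theta}{1-\theta}\big(\omega(b_{k-1})-a\big).\]
(The two sides are equal if $b_{k-1}\ge a$, and otherwise the right side is negative.) Taking expectations over $k$, we obtain for fixed $\theta$
\[u_1\ge\frac{\theta}{1-\theta}\Big((r-1)e^{1-r}-e^{-1/\theta}\Big)b+o(1).\]
If $r\ge3$, the coefficient of $b$ equals $e^{1-r}$ for $\theta=1/(r-1)$. If $r=2$, it tends to $e^{-1}$ as $\theta\uparrow1$. In both cases $u_1\ge e^{1-r}b+o(1)$.

Comparing with \eqref{f}, we get $u_1=e^{1-r}b+o(1)$ and $b(y-e^{1-r})^2=o(1)$. As $b\le1$, it follows that $u=e^{1-r}b+o(1)$. The firms in between earn $u+o(1)$, which completes the induction.
\end{proof}

For three or more players, we have not treated finite grids with a non-constant losers' payoff, where Example \ref{threat} suggests that a selection of equilibria is needed, nor players with different payoff functions. In the setting of Proposition \ref{main}, however, the players have no reason to dispute the order of moves, since every order pays each of them $v_N$.

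\end{document}
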